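# Learning Random Utility Models: Statistical and Computational Limits of Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Random utility models explain a comparison by drawing a utility for each alternative and choosing the larger. With no parametric assumption on these utilities, preferences can be cyclic, and the minimax theory developed for transitive models does not apply. We determine how accurately the win probabilities of $n$ alternatives can be estimated in this setting. Suppose that utilities are independent given an unobserved context with $K$ possible values, and that each alternative is compared about $d\le n$ times. We prove that the minimax mean squared error is of order $\min\{K,\sqrt d\}^{1/3}d^{-2/3}$, with no logarithmic factors. With one comparison per pair, this is $n^{-2/3}$ for independent utilities and $n^{-1/2}$ for arbitrarily correlated ones. We then show that efficient estimators cannot exploit independence. Under the planted clique conjecture, their optimal exponent is $1/2$ for every $K$. This obstacle is specific to pairs: adding one best-of-three choice per pair leaves the minimax rate unchanged, but allows error $\tilde O(n^{-17/32})$ in polynomial time for every fixed $K$.

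## 1 Introduction

Leaderboards, recommender systems and reward models all predict how often one alternative will be preferred to another. Their usual justification is the *random utility model* (Thurstone, 1927; Block & Marschak, 1960), in which each alternative has a random utility and the largest one wins. In practice, the utilities are almost always taken to be shifted copies of one noise distribution. The following scenario shows what this assumption leaves out.

**Example 1.1.** *A leaderboard compares chatbots by showing a judge one response from each. The quality of a response is uniform on $\{2,4,9\}$ for chatbot A, on $\{1,6,8\}$ for B, and on $\{3,5,7\}$ for C. The judge always picks the better response. Then A beats B, B beats C, and C beats A, each with probability $5/9$. No transitive model reproduces these win rates, although the utilities are independent and the judge makes no mistakes.*

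Transitive preferences have a well-developed nonparametric theory. With one comparison per pair, strongly stochastically transitive (SST) matrices can be estimated with mean squared error $\tilde\Theta(1/n)$, while weaker forms of transitivity do not allow consistent estimation (Shah et al., 2017). For nonparametric random utility models, the best guarantee we know of is $\tilde O(n^{-1/2})$. It comes from generic low-rank methods (Hazan et al., 2012; Chatterjee, 2015; Lee & Chen, 2025) and makes no use of independence. This leaves open whether $n^{-1/2}$ is the right rate, either statistically or for efficient algorithms. We answer both questions.

Section 2 defines a family of models that runs from independent to arbitrarily correlated utilities. Section 3 finds the minimax rate for every member of the family, and the best exponent attainable in polynomial time. Section 4 shows that asking about three alternatives at once improves on that exponent.

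Our contributions are:

1. We determine the minimax rate of nonparametric random utility models up to universal constants, including its cube-root dependence on the number of hidden contexts.
2. Under the planted clique conjecture, we show that the optimal polynomial-time exponent is $1/2$. The hard instances are fair dice with a constant number of faces, for which the statistical rate is $\tilde O(1/n)$.
3. We give a polynomial-time estimator that passes this barrier using best-of-three choices.

## 2 Setting and Related Work

There are $n$ alternatives. Each time a question is asked, a hidden context $z\in[K]$ is drawn with probabilities $w_1,\dots,w_K$. Given $z$, the utilities $U_1,\dots,U_n$ are independent, with arbitrary distributions that may depend on $z$. The answer is the presented alternative with the largest utility, and ties are broken uniformly at random. Different questions use independent draws.

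Let $P_{ij}$ be the probability that $i$ beats $j$, with $P_{ii}=1/2$. We write $\mathcal P_K$ for the set of all such matrices. Three cases are of particular interest.

**Independent utilities.** The class $\mathcal P_1$ contains the Bradley–Terry and Thurstone models, their heteroscedastic versions, and Example 1.1.

**Fair dice.** An *$s$-sided dice model* is a member of $\mathcal P_1$ in which each $U_i$ is uniform on a list of $s$ numbers. Repeated numbers are allowed.

**Arbitrary correlation.** The class $\mathcal P_\infty=\bigcup_K\mathcal P_K$ consists of all mixtures of rankings, because every deterministic ranking belongs to $\mathcal P_1$.

### 2.1 Observations and loss

Each pair is compared once with probability $d/n$, independently of other pairs, where $1\le d\le n$. We call $d=n$ the *complete design*. The risk of an estimator $\hat P$ is $\mathbb E\|\hat P-P\|^2$, and the minimax risk over $\mathcal P_K$ is $\mathcal R_K(n,d)$.

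All norms are normalized. For vectors and matrices, respectively,
$$\langle u,v\rangle=\frac1n\sum_iu_iv_i,\qquad \langle X,Y\rangle=\frac1{n^2}\sum_{i,j}X_{ij}Y_{ij},$$
and $\|\cdot\|$ is the corresponding norm. We write $\|X\|_{\rm op}$ for the largest singular value of $X/n$ and $\|X\|_*$ for the sum of its singular values. Thus $\|uv^\top\|_*=\|u\|\|v\|$ and $\langle X,Y\rangle\le\|X\|_{\rm op}\|Y\|_*$. In bounds, $c$ and $C$ denote positive universal constants.

### 2.2 Related Work

Random utility models are commonly fitted within parametric families (Azari Soufiani et al., 2012). Almanza et al. (2022) study the computational problem of fitting a general one to a given matrix. Nonparametric rates have mostly been studied under order constraints; see Carpentier & Verzelen (2025) for a survey.

The closest result to ours concerns matrices whose columns are monotone after an unknown permutation of the rows. Flammarion et al. (2019) find the rate $n^{-2/3}$ for this class up to logarithms, and Pilliat et al. (2024) attain it in polynomial time. Such a matrix is a block of a member of $\mathcal P_1$ in which one side has deterministic utilities. Our lower bound for $K=1$ is therefore essentially known. What is new for $K=1$ is that the same rate holds when all utilities are random, and that it then becomes computationally unattainable. For $K=\infty$, our lower bound resembles those for nuclear-norm balls (Davenport et al., 2014), but it must be realized by actual rankings.

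Planted clique reductions are known for submatrix problems (Ma & Wu, 2015; Brennan et al., 2018) and for adaptive estimation of SST matrices (Shah et al., 2019). Our hard instances resemble block models with many communities, for which Luo & Gao (2024) prove low-degree lower bounds. Finally, Cherapanamjeri et al. (2025) show that comparisons of three alternatives identify Gaussian correlations that pairs cannot. In our setting the target is already identified by pairs, and the benefit of a third alternative is computational.

## 3 Theoretical Analysis

Comparisons do not change under an increasing transformation of all utilities, so we begin by choosing a common scale. Fix a context, and let $H$ be the average of the $n$ utility CDFs. With independent uniform tie-breakers $\tau_i\in[0,1]$, set
$$T_i=H(U_i-)+\tau_i\,[H(U_i)-H(U_i-)].$$
For a uniformly random index $i$, the variable $T_i$ is uniform on $[0,1]$ (Rüschendorf, 2009). Hence each $T_i$ has a density, the $T_i$ are almost surely distinct, and their order is the tie-broken order of the utilities. Their CDFs $F_i$ satisfy
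$$\frac1n\sum_iF_i(t)=t,\qquad P_{ij}=\int_0^1F_j\,dF_i. \tag{1}$$
We call this the *Borda scale*, since $\mathbb ET_i=\frac1n\sum_jP_{ij}$ is the Borda count of $i$. This is a version of the identity between Borda counts and expected utility CDFs in Siththaranjan et al. (2024). All remaining proofs are in Appendix A.

### 3.1 The minimax rate

**Theorem 3.1.** *For all $n\ge64$, $1\le d\le n$ and $K\in\{1,2,\dots,\infty\}$,*
$$c\,\frac{\min\{K,\sqrt d\}^{1/3}}{d^{2/3}}\ \le\ \mathcal R_K(n,d)\ \le\ C\,\frac{\min\{K,\sqrt d\}^{1/3}}{d^{2/3}}.$$

On the Borda scale, $P$ is a Lipschitz function of $n$ monotone functions. Learning independent utilities therefore costs no more than solving $n$ isotonic regressions with $d$ samples each.

A model with $K$ contexts has $K$ times as many unknown functions, but its risk grows only by $K^{1/3}$. This is because approximation errors in different contexts can be made to average out. Once $K$ reaches $\sqrt d$, conditional independence no longer helps.

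### 3.2 Estimation in polynomial time

From here on we use the complete design.

**Positive results.** A spectral method handles every random utility model. The next bound is essentially known. It rests on the dyadic decomposition of rankings used by Hazan et al. (2012), and we include its proof because Section 4 builds on it.

**Proposition 3.2.** *A polynomial-time estimator has risk at most $Cn^{-1/2}\log n$ over $\mathcal P_\infty$.*

By Theorem 3.1, this is optimal up to a logarithm when $K\ge\sqrt n$. For independent utilities it misses the minimax rate by a factor of about $n^{1/6}$.

**Negative results.** We show that this loss is unavoidable under a standard assumption.

**Conjecture 3.3 (planted clique).** *Fix $\varepsilon>0$ and a sequence $k_n\le n^{1/2-\varepsilon}$. No randomized polynomial-time test distinguishes $G(n,1/2)$ from $G(n,1/2)$ with a clique planted on a uniformly random set of $k_n$ vertices, with both error probabilities tending to zero.*

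**Theorem 3.4.** *Assume Conjecture 3.3. For every $\delta>0$ and integer $t\ge1$, there is an $s$ with the following property. No randomized polynomial-time estimator has risk at most $n^{-1/2-\delta}$ over $s$-sided dice models for all large $n$, even if every pair is compared $t$ times.*

*Without the time constraint, one comparison per pair suffices for risk $32\,s\log(sn)/n$ over this class.*

Dice models belong to every $\mathcal P_K$, so the optimal polynomial-time exponent is $1/2$ for every $K$.

The hard instances use dice that are nearly symmetric about zero. A die with faces $\pm a$ beats one with faces $\pm b$ exactly half the time. Small shifts of the faces therefore matter only between dice that share a magnitude, and such dice form a hidden community.

One community contributes too little to the loss for an estimator to be forced to find it. Our reduction therefore adds about $\sqrt n$ communities of its own to the planted clique. The estimator cannot tell which community came from the input graph, so it must be as accurate on that one as on the others.

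## 4 Estimation from Best-of-Three Choices

Suppose that we ask one more question for each pair $\{i,j\}$. We choose a third alternative uniformly from the other $n-2$ and ask for the best of the three. Call this the *augmented design*. It doubles the number of questions. By Theorem 3.4, spending the extra questions on a second comparison of every pair would not improve the polynomial-time exponent.

**Theorem 4.1.** *In the augmented design, the bounds of Theorem 3.1 hold with $d=n$. For every fixed $K<\infty$, a polynomial-time estimator has risk $O_K(n^{-17/32}\log^{3/2}n)$ over all models with $K$ contexts.*

Within a context, the third alternative wins with probability close to $\int F_iF_j\,dt$. These probabilities form a Gram matrix, so they cannot cancel as the pairwise margins of symmetric dice do. Lehmann (1951) used a related observation to construct consistent two-sample rank tests.

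Spectral estimation of this Gram matrix reveals only coarse information about the utilities. We use that information to list small weighted sets of alternatives, and then estimate the finer structure within those sets, where there is less noise.

**The estimator.** Let $Y$ be the antisymmetric matrix of pairwise outcomes in $\{\pm1\}$, with zero diagonal. Its mean is the margin matrix $S$, where $S_{ij}=2P_{ij}-1$. Let $Z_{ij}=Z_{ji}$ indicate that the third alternative won the extra question for $\{i,j\}$, and put $Z_{ii}=0$. For a sufficiently large universal constant $C_0\ge1$, set
$$\eta=C_0n^{-1/2},\quad R=K\lceil n^{1/4}\rceil+1,\quad M=\lceil n^{7/32}\rceil,\quad L=\lceil\log_2n\rceil.$$

1. Let $\Pi$ be the orthogonal projection onto the span of the all-ones vector and the eigenvectors of $Z/n$ with eigenvalue above $2\eta$. If its rank exceeds $R$, output the all-$1/2$ matrix.
2. For each $a\in[n]$, define a weight vector $\kappa_a$ by
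$$\ell_i=\sqrt{1+n\Pi_{ii}/R},\qquad \kappa_a(i)=\frac{n|\Pi_{ia}|}{R\,\ell_i\ell_a}.$$
Let $\mathcal U=\{\sqrt{\kappa_a}\,\xi:\ a\in[n],\ \|\xi\|\le1\}$, where operations on vectors are entrywise. Let $\mathcal A=\operatorname{conv}\{uv^\top:u,v\in\mathcal U\}$.
3. Find $\hat S$ that minimizes $\|Y-\hat S\|^2$, to within $1/n$, over the Minkowski sum
$$\mathcal K=\{\Pi X\Pi:\|X\|\le1\}+\{X:\|X\|_*\le60LM\sqrt{K\eta}\}+\frac{12LR}{M}\,\mathcal A. \tag{2}$$
Output $\hat P_{ij}=(1+\hat S_{ij})/2$, clipped to $[0,1]$.

Step 2 tries every alternative as an anchor, in the spirit of methods for finding sparse vectors in a subspace (Spielman et al., 2012). It does not need to recover the utility distributions, which may not be identifiable.

## 5 Conclusion

Random utility models can be learned from comparisons without transitivity or a parametric noise distribution. Independence improves the minimax rate from $n^{-1/2}$ to $n^{-2/3}$, and $K$ hidden contexts cost a factor of $K^{1/3}$ until the two rates meet. Under the planted clique conjecture, efficient estimators gain no polynomial factor from independence if they see only pairs. Best-of-three choices recover part of the gain.

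Two questions remain. With best-of-three choices, we place the optimal polynomial-time exponent in $[17/32,\,2/3]$ but do not determine it. Our computational lower bound is also tight only for the complete design, and we do not know the best efficient rate when $d$ is polynomially smaller than $n$.

# Appendix

## A Proofs

We use four standard facts.

- **(F1)** For $0<\varepsilon\le1$, the nondecreasing functions $[0,1]\to[0,1]$ can be partitioned into at most $e^{C/\varepsilon}$ sets of $L^2$ diameter at most $\varepsilon$ (van der Vaart & Wellner, 1996, Theorem 2.7.5).
- **(F2)** The two error probabilities of any test between distributions $\mu$ and $\nu$ sum to at least $\frac12e^{-\mathrm{KL}(\mu\|\nu)}$ (Tsybakov, 2009, Lemma 2.6).
- **(F3)** Let an $n\times n$ matrix have independent centered entries bounded by $2$. Its largest singular value is at most $C\sqrt n$ in expectation, and also with probability at least $1-1/n$ (Vershynin, 2018, Theorem 4.4.5).
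- **(F4)** Suppose in addition that the variances in each row and each column sum to at most $v$. Then the largest singular value is at most $C(\sqrt{v\log n}+\log n)$ with probability at least $1-n^{-3}$ (Tropp, 2012, Theorem 1.6).

When entries are independent only across unordered pairs, we apply (F3) and (F4) to the two triangular halves separately.

### A.1 Proof of the upper bound in Theorem 3.1

**Lemma A.1.** *For $0<\varepsilon\le1$, the class $\mathcal P_1$ has an $\varepsilon$-net, contained in $\mathcal P_1$, of size at most $e^{Cn/\varepsilon}$.*

*Proof.* Represent $P,\tilde P\in\mathcal P_1$ as in (1), and put $\Delta_i=F_i-\tilde F_i$. Integration by parts gives
$$P_{ij}-\tilde P_{ij}=\int\Delta_j\,dF_i-\int\Delta_i\,d\tilde F_j.$$
By Jensen's inequality and (1),
$$\frac1n\sum_i\Big(\int\Delta_j\,dF_i\Big)^2\le\int\Delta_j^2\,dt.$$
The second term is bounded in the same way, so $\|P-\tilde P\|\le2\max_i\|\Delta_i\|_{L^2}$.

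Apply (F1) with diameter $\varepsilon/2$ to each of the $n$ functions. Keeping one matrix for each pattern of cells that occurs gives the net. ∎

The next lemma applies Maurey's sampling argument at several scales, as in entropy bounds for convex hulls (Ball & Pajor, 1990).

**Lemma A.2.** *For $1/n\le\delta\le1$, the class $\mathcal P_K$ is covered by at most $\exp(Cn\min\{\sqrt K,1/\delta\}/\delta)$ balls of radius $C\delta$. The centers $Q$ can be chosen with $Q_{ij}=1-Q_{ji}\in[0,1]$.*

*Proof.* Put $q=\lceil\log_2(1/\delta)\rceil$, $m=\min\{q,\lceil\log_4K\rceil\}$ and $l_0=q-m$. It suffices to use $\exp(Cn2^{m+q})$ balls.

For $Q\in\mathcal P_1$ and $l\ge1$, let $Q^{(l)}$ be a nearest point in the $2^{-l}$-net of Lemma A.1. Let $Q^{(0)}$ be the all-$1/2$ matrix. Any $P=\sum_zw_zQ_z\in\mathcal P_K$ is within $\delta$ of
$$\sum_zw_zQ_z^{(l_0)}+\sum_{j=1}^m\sum_zw_z\big(Q_z^{(l_0+j)}-Q_z^{(l_0+j-1)}\big).$$

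If $l_0=0$, the first sum is a fixed matrix. Otherwise $K\le4^m$. In that case, round $w$ to an $\ell_1$-net of the simplex with radius $\delta$ and size $(C/\delta)^K$. The logarithm of the number of resulting first sums is at most
$$CKn2^{l_0}+K\log(C/\delta)\le C'n2^{m+q}.$$

The $j$th inner sum is an average of matrices of norm at most $3\cdot2^{-l_0-j}$. Replace it by the empirical mean over $M_j=\lceil4^m3^{-j}\rceil\le2\cdot4^m3^{-j}$ contexts drawn independently from $w$. By the variance formula, some sample has error at most
$$3\cdot2^{-l_0-j}M_j^{-1/2}\le3\delta\,(\sqrt3/2)^j.$$
The logarithm of the number of possible empirical means is at most $CM_jn2^{l_0+j}\le C'n2^{m+q}(2/3)^j$.

Both bounds are summable in $j$. Every center satisfies $Q_{ij}+Q_{ji}=1$. Clipping to $[0,1]$ preserves this identity and cannot increase the distance to $P$. ∎

**Lemma A.3.** *Let $\mathcal N$ be a finite set of matrices with $Q_{ij}=1-Q_{ji}\in[0,1]$. Least squares over $\mathcal N$ on the observed pairs satisfies*
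$$\mathbb E\|\hat P-P\|^2\le2\min_{Q\in\mathcal N}\|Q-P\|^2+\frac{32\log|\mathcal N|}{dn}.$$

*Proof.* For $i<j$, let $b_{ij}$ indicate that the pair is observed, and let $y_{ij}\in\{0,1\}$ be its outcome. Define
$$\xi_{ij}=b_{ij}\big[(y_{ij}-Q_{ij})^2-(y_{ij}-P_{ij})^2\big].$$
Then $|\xi_{ij}|\le1$, $\mathbb E\xi_{ij}=\frac dn(Q_{ij}-P_{ij})^2$ and $\mathbb E\xi_{ij}^2\le4\mathbb E\xi_{ij}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-\xi_{ij}/8}\le e^{-\mathbb E\xi_{ij}/16}$.

Let $\Xi(Q)=\sum_{i<j}\xi_{ij}$, whose mean is $\frac{dn}2\|Q-P\|^2$. Independence gives
$$\mathbb E\exp\Big(\frac{dn}{32}\|Q-P\|^2-\frac{\Xi(Q)}8\Big)\le1.$$
Summing over $\mathcal N$ and applying Jensen's inequality,
$$\frac{dn}{32}\,\mathbb E\|\hat P-P\|^2\le\frac18\,\mathbb E\,\Xi(\hat P)+\log|\mathcal N|.$$
The claim follows because $\Xi(\hat P)\le\Xi(Q)$ for every $Q\in\mathcal N$. ∎

Apply Lemma A.3 to the cover of Lemma A.2 with $\delta^2=\min\{K,\sqrt d\}^{1/3}d^{-2/3}$. The risk is at most
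$$C\delta^2+\frac{C\min\{\sqrt K,1/\delta\}}{\delta d}\le C'\delta^2.\qquad∎$$

### A.2 Proof of the lower bounds in Theorems 3.1 and 4.1

We use Assouad's method. Set
$$k=\min\{K,\lfloor\sqrt d\rfloor\},\qquad r=\lceil(d/k^2)^{1/3}\rceil.$$
Then $r\le2(d/k^2)^{1/3}$ and $kr\le2\sqrt n$. Let $b$ be the largest power of two that is at most $n/(2r)$. Since $n\ge64$, we have $b>n/(4r)\ge k$.

**Construction.** Designate $r$ disjoint groups of $b$ alternatives as *probes*, and let $y(j)\in[r]$ be the group of probe $j$. Give each probe a vector $v_j\in\{\pm1\}^k$, so that the $k$ coordinates are orthogonal within each group. Columns of a $b\times b$ Hadamard matrix achieve this. The other alternatives, of which there are at least $n/2$, are *targets*.

Place $2r$ sites $x(y,\sigma)$, for $y\in[r]$ and $\sigma=\pm1$, at distinct multiples of $3$. The parameter consists of signs $\theta_{izy}$, indexed by targets $i$, contexts $z\in[k]$ and groups $y$.

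The context $z$ is uniform on $[k]$. Each alternative independently takes a common top utility, larger than all the values below, with probability $1/2$. Otherwise:

- probe $j$ takes the utility $x(y(j),v_{jz})$;
- target $i$ picks a uniform site $(y,\sigma)$ and takes the utility $x(y,\sigma)+\sigma\theta_{izy}$.

For a target $i$ and a probe $j$,
$$P_{ij}=p_j+\frac1{16kr}\sum_{z=1}^kv_{jz}\,\theta_{i,z,y(j)},$$
where $p_j$ does not depend on $\theta$. On the target–probe block, the coefficient matrices of the different signs are orthogonal. Each has squared norm $b/(16krn)^2$.

**Neighboring parameters.** Flip one sign $\theta_{izy}$, and couple the two models by using the same random choices. The answer to a question containing $i$ can change only if three things happen: the context is $z$, alternative $i$ picks one of the two sites of group $y$, and another presented alternative is at one of those sites.

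Let $\pi_j$ be the probability that $j$ is at one of those sites in context $z$. It is at most $1$ for the $b$ probes of group $y$, zero for other probes, and at most $1/r$ for targets. Hence $\sum_j\pi_j^2\le2n/r$.

For a question on a set $B\ni i$, each answer probability changes by at most $(kr)^{-1}\sum_{j\in B\setminus\{i\}}\pi_j$. If $|B|\le3$, every answer has probability at least $1/6$, because of the common top utility. Bounding KL divergence by $\chi^2$ divergence, this question contributes at most
$$\frac{C}{k^2r^2}\sum_{j\in B\setminus\{i\}}\pi_j^2.$$
The expected number of questions containing a given pair is $d/n$ in the pairwise design. It is $4$ in the augmented design, where $d=n$. In both cases the total divergence is at most $Cd/(k^2r^3)\le C$.

**The risk.** Draw $\theta$ uniformly. Subtract the $p_j$ from an estimator and project it onto each coefficient matrix. This gives an estimate of each sign, and by (F2) each such estimate has mean squared error at least a positive constant. There are at least $nkr/2$ signs, so Bessel's inequality bounds the risk below by
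$$c\cdot\frac{nkr}2\cdot\frac b{(16krn)^2}\ \ge\ \frac{c'}{kr^2}\ \ge\ c''\,k^{1/3}d^{-2/3}.$$
Since $k\ge\frac12\min\{K,\sqrt d\}$, this proves both lower bounds. The minimax upper bound for the augmented design follows by ignoring the extra questions. ∎

### A.3 Proof of Proposition 3.2

Write $Y=S+N$, with $Y$ and $S$ as in Section 4. Suppose that $\hat S$ minimizes $\|Y-\hat S\|^2$ to within $1/n$ over a set $\mathcal K=-\mathcal K$. Expanding the squares gives
$$\|\hat S-S\|^2\le\operatorname{dist}(S,\mathcal K)^2+4\sup_{X\in\mathcal K}\langle N,X\rangle+\frac1n. \tag{3}$$

Fix a context. For a bounded function $\varphi$ on $[0,1]$, define the vector $m[\varphi]$ by $m[\varphi]_i=\mathbb E\varphi(T_i)$. By (1) and Jensen's inequality,
$$\langle\mathbf 1,m[\varphi]\rangle=\int\varphi,\qquad\|m[\varphi]\|^2\le\int\varphi^2. \tag{4}$$
The margins in this context are $\mathbb E\operatorname{sign}(T_i-T'_j)$, where $T'$ is an independent copy of $T$.

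Let $I^-$ and $I^+$ be the lower and upper halves of a dyadic interval $I$. Unless $t$ and $t'$ lie in the same dyadic interval of length $2^{-L}$,
$$\operatorname{sign}(t-t')=\sum_{l=0}^{L-1}\ \sum_{|I|=2^{-l}}\big[\mathbf 1_{I^+}(t)\mathbf 1_{I^-}(t')-\mathbf 1_{I^-}(t)\mathbf 1_{I^+}(t')\big]. \tag{5}$$
In the exceptional case the right side is zero. For $(T_i,T'_j)$, the probability of that case, averaged over $i$ and $j$, is $2^{-L}\le1/n$. Substituting (5) therefore changes the margin matrix by at most $n^{-1/2}$ in norm.

By (4), each level of (5) contributes a matrix of nuclear norm at most $\sum_I|I|=1$. Averaging over contexts, $S$ is within $n^{-1/2}$ of $\{X:\|X\|_*\le L\}$. Projection onto this ball is computed by soft-thresholding singular values. By (3) and (F3), the resulting estimator has risk at most $2/n+4L\,\mathbb E\|N\|_{\rm op}\le Cn^{-1/2}\log n$. ∎

### A.4 Proof of Theorem 3.4

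An $s$-sided dice model is determined by the weak order of its $sn$ faces. There are at most $(sn)^{sn}$ such orders, so Lemma A.3 gives the statistical claim.

For the computational claim, assume without loss of generality that $\delta\le1/2$, and set
$$\varepsilon=\delta/4,\quad\rho=n^{-1/2-\varepsilon},\quad J=\lceil\sqrt n\rceil,\quad D=\max\{t,\lceil2/\varepsilon\rceil\},\quad\gamma=\frac1{4D^2},\quad s=2D.$$
Suppose that a polynomial-time estimator has the stated risk. Split $[n]$ into fixed sets $V_1$ and $V_2$ whose sizes differ by at most one.

**Dice from communities.** Let $C_1,\dots,C_J\subseteq[n]$ be sets such that each alternative belongs to at most $D$ of them. Give alternative $i$ a list of $D$ magnitudes, consisting of the indices $a$ with $i\in C_a$, padded with zeros. Its utility is a uniform magnitude from this list times a uniform sign. If $i\in V_1$ and the magnitude is nonzero, add $1/3$. This is an $s$-sided dice model.

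When two magnitudes differ, the sign attached to the larger one decides the comparison, so it is fair. The comparison is also fair when both magnitudes are zero, or when they are equal and the alternatives are on the same side. When $i\in V_1$ and $j\in V_2$ draw the same nonzero magnitude, $i$ wins with probability $3/4$. Hence $P_{ij}=1/2$ within each side, and
$$P_{ij}=\tfrac12+\gamma\,\#\{a:i,j\in C_a\}\qquad(i\in V_1,\ j\in V_2). \tag{6}$$

**The reduction.** We are given a graph on $[n]$. For now, suppose that in the planted case the clique $C_1$ contains each vertex independently with probability $\rho$.

Sample $C_2,\dots,C_J$ independently from the same distribution. If some vertex lies in more than $D$ of them, answer "null". Otherwise, for $i\in V_1$ and $j\in V_2$, put
$$p_{ij}=\tfrac12+\gamma\,\#\{a\ge2:i,j\in C_a\},\qquad\nu_0=\mathrm{Ber}(p_{ij})^{\otimes t},\qquad\nu_1=\mathrm{Ber}(p_{ij}+\gamma)^{\otimes t}.$$
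We have $p_{ij}+\gamma<1$ and $\nu_1\le(1+2\gamma)^t\nu_0\le2\nu_0$. Therefore $2\nu_0-\nu_1$ is a probability distribution.

Draw the $t$ outcomes for $(i,j)$ from $\nu_1$ if the edge is present, and from $2\nu_0-\nu_1$ if it is absent. This is an exact form of the rejection kernels of Ma & Wu (2015) and Brennan et al. (2018). Use fair coins for pairs within a side.

Run the estimator, and for each $i\in V_1$ form the set
$$B_i=\{j\in V_2:\hat P_{ij}\ge p_{ij}+\gamma/2\}.$$
Answer "planted" if some $B_i$ has at least $\rho n/5$ vertices and induces a subgraph of edge density at least $3/4$.

**The null case.** The edges inside $V_2$ are independent of the sets $B_i$. By Hoeffding's inequality and a union bound, the test errs with probability at most $n\exp(-c\rho^2n^2)=o(1)$.

**The planted case.** Let $\mathcal E$ be the event that every vertex lies in at most $D$ of $C_1,\dots,C_J$. Its complement has probability at most $n(J\rho)^{D+1}=o(1)$.

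Condition on communities that satisfy $\mathcal E$. Cross pairs inside $C_1$ receive outcomes with law $\nu_1$. All other cross pairs receive outcomes with law $\frac12\nu_1+\frac12(2\nu_0-\nu_1)=\nu_0$. Different pairs are independent, so the data have exactly the law of the dice model (6).

It follows that, on $\mathcal E$, the joint law of the communities and $\hat P$ is invariant under permuting the communities. Put $e_i=\sum_j(\hat P_{ij}-P_{ij})^2$. By this symmetry,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\in C_1}e_i\Big]=\frac1J\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{a=1}^J\sum_{i\in C_a}e_i\Big]\le\frac DJ\,n^2\,n^{-1/2-\delta}\le Dn^{1-4\varepsilon}.$$
By Markov's inequality, $\sum_{i\in C_1}e_i\le n^{1-3\varepsilon}$ with probability $1-o(1)$. With probability $1-o(1)$, both $C_1\cap V_1$ and $C_1\cap V_2$ also have at least $\rho n/4$ elements.

On these events, some $i\in C_1\cap V_1$ has $e_i\le4n^{1/2-2\varepsilon}=o(\rho n)$. For this $i$,
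$$|B_i\,\triangle\,(C_1\cap V_2)|\le4e_i/\gamma^2=o(\rho n).$$
So $B_i$ has at least $\rho n/5$ vertices and edge density $1-o(1)$, and the test answers "planted".

Finally, $C_1$ is uniform given its size, and $|C_1|\le n^{1/2-\varepsilon/2}$ with probability $1-o(1)$. By averaging, the test has vanishing error along some sequence of fixed sizes $k_n\le n^{1/2-\varepsilon/2}$. This contradicts Conjecture 3.3. ∎

### A.5 Proof of the polynomial-time bound in Theorem 4.1

We show that $S$ is close to the set $\mathcal K$ in (2), and then bound the noise term in (3). Contexts of weight zero are discarded.

**Step 1: the projection captures smooth statistics.** Put each context on its own Borda scale, with CDFs $F^z_i$. Define
$$G^z_{ij}=\int F^z_iF^z_j\,dt,\qquad G=\sum_zw_zG^z.$$
In context $z$, a third alternative $k$ beats both $i$ and $j$ with probability $\int F_i^zF_j^z\,dF_k^z$. By (1), the average of these integrals over all $k\in[n]$ is $G^z_{ij}$. Omitting $k=i,j$ changes the average by at most $2/n$.

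Accounting for the diagonal, $\|\mathbb EZ-G\|_{\rm op}\le3/n$. The entries of $Z$ are independent across pairs, so (F3) gives
$$\|Z-G\|_{\rm op}\le\eta \tag{7}$$
with probability $1-O(1/n)$. Assume (7) from now on.

For $x\in\mathbb R^n$, let $f_z=\frac1n\sum_ix_iF_i^z$. Then $f_z(0)=0$ and
$$n^{-2}x^\top Gx=\sum_zw_z\int f_z^2.$$
The densities of the $F_i^z$ average to one, so Cauchy–Schwarz gives $\int(f_z')^2\le\|x\|^2$.

Let $r=\lceil n^{1/4}\rceil$. Requiring every $f_z$ to vanish at $1/r,2/r,\dots,1$ imposes $Kr$ linear conditions on $x$. Under these conditions, Cauchy–Schwarz on each grid interval gives
$$\int f_z^2\le r^{-2}\int(f_z')^2\le\eta\|x\|^2.$$
By (7) and the min–max principle, $Z/n$ has at most $Kr$ eigenvalues above $2\eta$. Hence $\operatorname{rank}\Pi\le R$.

Now let $\Pi x=0$. Then $n^{-2}x^\top Gx\le3\eta\|x\|^2$, and so $\|f_z\|_{L^2}\le\sigma_z\|x\|$, where $\sigma_z=\sqrt{3\eta/w_z}$. Since $x\perp\mathbf 1$, integration by parts in context $z$ gives $\langle x,m[\varphi]\rangle=-\int\varphi'f_z$ for Lipschitz $\varphi$. Therefore
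$$\|(I-\Pi)m[\varphi]\|\le\sigma_z\|\varphi'\|_{L^2}. \tag{8}$$

We also record three properties of the weights. They follow from $\operatorname{tr}\Pi\le R$, $\Pi_{ia}^2\le\Pi_{ii}\Pi_{aa}$ and $\sum_i\Pi_{ia}^2=\Pi_{aa}$, respectively:
$$\|\ell\|^2\le2,\qquad0\le\kappa_a\le1,\qquad\|\kappa_a\|^2\le1/R. \tag{9}$$

**Step 2: local vectors are nearly combinations of anchors.** Fix a context, and write $\sigma=\sigma_z$. Let $\varphi_0,\dots,\varphi_M$ be the piecewise linear hat functions on the grid $\{0,1/M,\dots,1\}$, and put $g_p=m[\varphi_p]$. These vectors are nonnegative and sum to $\mathbf 1$. By (4) and (8),
$$\langle\mathbf 1,g_p\rangle\le\frac1M,\qquad\|g_p\|^2\le\frac1M,\qquad\|(I-\Pi)g_p\|^2\le2M\sigma^2.$$
Let $|u|_{\mathcal U}$ be the smallest $\alpha\ge0$ with $u\in\alpha\operatorname{conv}\mathcal U$.

**Lemma A.4.** *Let $u_{p,I}$ be a finite family of nonnegative vectors with $\sum_Iu_{p,I}\le g_p$ for each $p$. Then $\sum_{p,I}\|u_{p,I}\|^2\le1$, and there are nonnegative splittings $u_{p,I}=u'_{p,I}+u''_{p,I}$ with*
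$$\sum_{p,I}|u'_{p,I}|_{\mathcal U}^2\le\frac{2R}M,\qquad\sum_{p,I}\|u''_{p,I}\|^2\le4M^2\sigma^2.$$

*Proof.* The first claim holds because the vectors are nonnegative and sum to at most $\mathbf 1$.

Put $e_p=|(I-\Pi)g_p|$ and $\beta_{pa}=R\,\ell_a\,g_p(a)/n$, and define
$$\omega_p(i)=\sum_a|\Pi_{ia}|\,g_p(a)=\ell_i\sum_a\beta_{pa}\kappa_a(i).$$
Then $g_p\le\omega_p+e_p$ entrywise. With the convention $0/0=0$, split $u=u_{p,I}$ as
$$u'=\frac{\omega_p}{\omega_p+e_p}\,u,\qquad u''=\frac{e_p}{\omega_p+e_p}\,u.$$
Since $\sum_Iu''_{p,I}\le e_p$, we have
$$\sum_{p,I}\|u''_{p,I}\|^2\le\sum_p\|e_p\|^2\le2M(M+1)\sigma^2\le4M^2\sigma^2.$$

For the other part, put $\xi_a=\sqrt{\kappa_a}\,\ell\,u'/\omega_p$, so that $u'=\sum_a\beta_{pa}\sqrt{\kappa_a}\,\xi_a$. Cauchy–Schwarz gives
$$|u'|_{\mathcal U}^2\le\Big(\sum_a\beta_{pa}\Big)\Big(\sum_a\beta_{pa}\|\xi_a\|^2\Big)=R\langle\ell,g_p\rangle\,\Big\langle\ell,\frac{(u')^2}{\omega_p}\Big\rangle\le R\langle\ell,g_p\rangle\langle\ell,u'\rangle,$$
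where the last step uses $u'\le\omega_p$. Summing over $I$ gives at most
$$R\langle\ell,g_p\rangle^2\le R\langle\mathbf 1,g_p\rangle\langle\ell^2,g_p\rangle\le\frac RM\langle\ell^2,g_p\rangle.$$
Summing over $p$ and using (9) completes the proof. ∎

**Step 3: the margin matrix is close to $\mathcal K$.** The margins in the fixed context are
$$S^z_{ij}=\sum_{p,q}\mathbb E\big[\varphi_p(T_i)\,\varphi_q(T_j')\operatorname{sign}(T_i-T_j')\big].$$
We treat distant and adjacent indices separately.

When $|p-q|\ge2$, the sign equals $\operatorname{sign}(p-q)$ wherever both hats are nonzero. These terms sum to the antisymmetric matrix
$$A=\sum_qm[\chi_q]\,g_q^\top,\qquad\text{where}\quad\chi_q=\sum_{p\ge q+2}\varphi_p-\sum_{p\le q-2}\varphi_p.$$
Its entries lie in $[-1,1]$, so $\Pi A\Pi$ belongs to the first summand of (2). Since $\|\chi_q'\|_{L^2}^2\le2M$, inequality (8) gives
$$\|(I-\Pi)A\|_*\le(M+1)\cdot\sigma\sqrt{2M}\cdot M^{-1/2}\le3M\sigma.$$
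By antisymmetry, the same bound holds for $A(I-\Pi)$. Hence $\|A-\Pi A\Pi\|_*\le6M\sigma$.

In the terms with $|p-q|\le1$, substitute (5). The hats are nonnegative and sum to one, so this changes the matrix by at most $n^{-1/2}$ in norm, as in Appendix A.3. Group the result by level, by the offset $q-p\in\{-1,0,1\}$, and by the two terms in the bracket of (5). We obtain a signed sum of $6L$ matrices of the form
$$W=\sum_{p,I}u_{p,I}v_{p,I}^\top,\qquad u_{p,I}=m[\varphi_p\mathbf 1_{I^\pm}],\quad v_{p,I}=m[\varphi_q\mathbf 1_{I^\mp}].$$
Intervals at one level are disjoint, so Lemma A.4 applies to the $u$'s and, after reindexing, to the $v$'s. Write
$$W=\sum u'v'^\top+\sum\big(u''v^\top+u'v''^\top\big).$$
By Cauchy–Schwarz, the first sum lies in $(2R/M)\mathcal A$, and the second has nuclear norm at most $4M\sigma$.

Thus $S^z$ is within $n^{-1/2}$ of the sum of three matrices: $\Pi A\Pi$, an element of $(12LR/M)\mathcal A$, and a matrix of nuclear norm at most $30LM\sigma_z$. Now average over contexts. Since $\sum_zw_z\sigma_z\le\sqrt{3K\eta}$, convexity gives
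$$\operatorname{dist}(S,\mathcal K)^2\le1/n. \tag{10}$$

**Step 4: the noise.** The matrix $N$ is independent of $Z$, and hence of $\mathcal K$. We condition on $Z$ and treat the three summands of (2) in turn.

For Euclidean unit vectors $x$ and $y$, the variance of $x^\top Ny$ is at most $\sum_{i<j}(x_iy_j-x_jy_i)^2\le1$. Expanding in an orthonormal basis of the range of $\Pi$ gives $\mathbb E\|\Pi N\Pi\|\le R/n$. This controls the first summand.

For the second summand, (F3) gives $\mathbb E\|N\|_{\rm op}\le Cn^{-1/2}$.

For the third,
$$\sup_{X\in\mathcal A}\langle N,X\rangle=\max_{a,b}\big\|\operatorname{diag}(\sqrt{\kappa_a})\,N\operatorname{diag}(\sqrt{\kappa_b})\big\|_{\rm op}.$$
By (9), the variances in each row and column of the matrix on the right sum to at most $nR^{-1/2}$. Apply (F4) and a union bound over $(a,b)$. With probability $1-O(1/n)$, the maximum is $O_K(R^{-1/4}\sqrt{\log n/n})$. It is always at most $2$, so its expectation has the same order.

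The loss of the clipped estimator is at most one, so the failure of (7) contributes $O(1/n)$ to the risk. Combining (3) and (10), the risk is
$$O_K\Big(\frac Rn+LMn^{-3/4}+\frac{LR^{3/4}}M\sqrt{\frac{\log n}n}\Big).$$
With $R=\Theta_K(n^{1/4})$ and $M=\Theta(n^{7/32})$, this is $O_K(n^{-17/32}\log^{3/2}n)$.

**Step 5: running time.** A linear function is maximized over $\mathcal K$ by maximizing it over each summand. The first summand requires a projection, the second requires a top singular pair, and the third requires the top singular pairs of $n^2$ matrices.

The Frank–Wolfe method minimizes a squared distance to accuracy $\epsilon$ with $O(\operatorname{diam}(\mathcal K)^2/\epsilon)$ such maximizations, each needed only to additive accuracy of order $\epsilon$ (Jaggi, 2013). The diameter of $\mathcal K$ is polynomial in $n$, and $\epsilon=1/n$. The estimator therefore runs in polynomial time. ∎
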